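\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{appr}[theo]{Approach}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\edet}{e^{\mathrm{det}}}
\newcommand{\eran}{e^{\mathrm{ran}}}

\begin{document}
\title[Sharp limits of single-shot phase retrieval]{Single-shot phase retrieval below the continuity threshold: sharp limits in Sobolev space}
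\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{phase retrieval, holography, Sobolev space, optimal recovery, lower bound, random reference wave}
\subjclass[2020]{Primary 94A12; Secondary 41A25, 46E35}

\begin{abstract}
Single-shot holography recovers a signal $f$ from the intensity $|f+g|^2$ of its interference with one known reference wave $g$. Li, Fan and Han established convergent recovery in $H^s(\R^d)$ for $s>d/2$. We show that, for integrating pixels, one shot has the accuracy of several shots exactly when $s>d/2$. The data are noiseless intensities on $n=h^{-d}$ nonrandom, nonoverlapping, axis-parallel cubic pixels of arbitrary sizes. The reference is any measurable function with $|g|\le1$, and the error is the worst $L^2([0,1]^d)$ error over the unit ball of $H^s$. With two shots the optimal error is of order $h^s$ for all $s>0$. With one shot and $0<s<d/2$ it is of order $h^{2s^2/d}$. A random reference improves this to $h^{s/2+s^2/d}$ in root mean square, which is again optimal. At $s=d/2$ the two single-shot orders are $h^s\log^{1/2}(e/h)$ and $h^s\log^{1/4}(e/h)$. For $s\le d/2$ we also determine the dependence on the reference amplitude. For plane and spherical references, the wave number imposes the deterministic limit even when the whole hologram is known.
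\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
In phase retrieval (PR), a complex-valued signal has to be found from data that contain only moduli. Holography supplies such data by adding a known reference wave $g$ to the signal $f$ and recording
\begin{equation}\label{eq:holo}
|f+g|^2=|f|^2+2\Re(f\bar g)+|g|^2 .
\end{equation}
One such recording is called a shot. This paper determines how much accuracy is lost, for signals in Sobolev space, when only one shot is available. We begin with the background.

\subsection{Background on multi-shot and single-shot holography}
Phase-shifting digital holography, due to Yamaguchi and Zhang \cite{YZ}, records several shots and subtracts them, so that the unknown term $|f|^2$ in \eqref{eq:holo} cancels. A moving object may allow only one shot. The classical remedy is an oscillating reference wave \cite{LU}. The cross term is then extracted by Fourier filtering \cite{TIK}, or by local least squares as in Liebling, Blu and Unser \cite{LBU}. References with random phases have also been used in experiments (see Nomura and Imbe \cite{NI}).

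The analysis of these methods usually assumes a restricted spectrum or a strong reference. Seelamantula et al.\ \cite{SPDU} obtain exact recovery when the spectrum lies in one quadrant and the reference dominates the signal. For a strong reference, Bouchet et al.\ \cite{BDMJ} find the same Cram\'er--Rao bound for single-shot off-axis imaging as for phase shifting. Novikov and Sivkin \cite{NS1,NS2} give asymptotic two-point formulas for radiating solutions of the Helmholtz equation, with plane and spherical references. Reference design for finite arrays and Fourier intensities is studied in \cite{BSLLC}.

\subsection{Single-shot recovery in Sobolev space and the threshold $d/2$}
The closest earlier work is that of Li, Fan and Han \cite{LFH}. For $f\in H^s(\R^d)$ with $s>d/2$, they sample \eqref{eq:holo} at $O(2^{Nd})$ points. Their references are admissible plane or spherical waves, typically with wave number of order $2^N$. Their estimates give the local $L^2$ error $O(2^{-N\alpha})$ for every $\alpha<\min\{1,(s-d/2)/2\}$. They point out that $s$ should be taken near $d/2$ to cover as many signals as possible. The exponent, however, tends to zero there.

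Point samples require $s>d/2$, but a camera integrates the intensity over its pixels, and these integrals make sense for all $f\in L^2$. One might therefore expect the threshold to disappear for such data. We prove that it persists in another form. Recovery is possible for every $s>0$. For $s\le d/2$, however, no reference of fixed amplitude and no algorithm can make one shot as accurate as two.

\subsection{The optimal recovery problem and the main result}\label{sec:problem}
The region of interest is $\Omega=[0,1]^d$, and $\cB^s$ is the unit ball of $H^s(\R^d)$. All cubes are closed and axis-parallel. An \textbf{$n$-pixel camera} $\cP$ is a family of at most $n$ cubes in $\Omega$, called pixels, with disjoint nonempty interiors. Their sizes and positions are arbitrary. A shot with reference $g$ produces the readings
\[
I_P(f,g)=\int_P|f+g|^2\,dx,\qquad P\in\cP .
\]

A \textbf{deterministic $J$-shot method of amplitude $a$} consists of a camera, measurable references $g_1,\ldots,g_J$ with $|g_l|\le a$ on $\Omega$, and a Borel map from the readings $I_P(f,g_l)$ to an output $\mathring f\in L^2(\Omega)$. In a \textbf{randomized} method, the references and the map also depend, jointly measurably, on a random parameter whose law does not depend on $f$. The camera is never random. Define
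\[
\edet_J(n,a)=\inf\sup_{f\in\cB^s}\|f-\mathring f\|_{L^2(\Omega)},\qquad
\eran_J(n,a)=\inf\sup_{f\in\cB^s}\big(\mathbb E\|f-\mathring f\|^2_{L^2(\Omega)}\big)^{1/2},
\]
where the infima run over all methods of the respective kind with an $n$-pixel camera.

The answer involves the largest height that a signal in $\cB^s$ can maintain on a cube of side $r\in(0,1]$. Up to constants, this height is
\begin{equation}\label{eq:A}
A(r)=\begin{cases}r^{s-d/2},&s<d/2,\\ \sqrt{\log(e/r)},&s=d/2,\\ 1,&s>d/2.\end{cases}
\end{equation}
For $0<h\le1$, $a>0$ and $\theta\in\{0,1\}$, put
\begin{equation}\label{eq:Phi}
\Phi_\theta(r)=\frac{h^sA(r)}{a}\Big(\frac hr\Big)^{\theta d/2},\qquad
r_\theta(h,a)=\min\{r\in[h,1]:\Phi_\theta(r)\le r^s\},
\end{equation}
with $r_\theta(h,a)=1$ if the set is empty. Our main result is as follows.

\begin{theo}\label{th:main}
Suppose that $0<s\le d/2$, $n\ge1$, $a>0$ and $h=n^{-1/d}$. Then
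\begin{equation}\label{eq:main}
\edet_1(n,a)\asymp r_0(h,a)^s,\qquad \eran_1(n,a)\asymp r_1(h,a)^s .
\end{equation}
For every $s>0$ and $J\ge2$ we have $\edet_J(n,a)\asymp\eran_J(n,a)\asymp h^s$. The constants depend only on $d$, $s$ and $J$. For $a=1$ the orders, including those above the threshold, are
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
&\text{one shot, deterministic}&\text{one shot, randomized}&J\ge2\text{ shots}\\ \hline
0<s<d/2&h^{2s^2/d}&h^{s/2+s^2/d}&h^s\\
s=d/2&h^s\log^{1/2}(e/h)&h^s\log^{1/4}(e/h)&h^s\\
s>d/2&h^s&h^s&h^s
\end{array}
\]
\end{theo}

\begin{rem}
(1) In each row, the randomized order is the geometric mean of the other two. For $d=2$ and $s=1/2$, the three orders are $h^{1/4}$, $h^{3/8}$ and $h^{1/2}$.

(2) The deterministic order is attained on a uniform grid by a plane or a spherical wave. Thus the two types of reference used in \cite{LFH} are order-optimal among all deterministic references. The randomized order is attained by passing the same waves through a random binary phase mask.

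(3) For $s<d/2$, the numbers $r_0$ and $r_1$ are the points of $[h,1]$ nearest to $(h^s/a)^{2/d}$ and $(h^{s+d/2}/a)^{1/d}$, respectively. Hence, as $h\to0$, one shot matches two exactly when $a\gtrsim h^{s-d/2}$. If $h^{s+d/2}\ll a\lesssim h^s$, the deterministic error does not tend to zero, while the randomized error does.
\end{rem}

We are not aware of an earlier separation of Sobolev recovery rates between one and two shots, or between deterministic and random references.

Our second result, Theorem \ref{th:wave}, involves no camera. Consider a plane wave, or a spherical wave with a fixed source outside $\Omega$, of amplitude $a$ and wave number $\nu\ge1$. For every $s>0$, the optimal error from the \emph{whole} function $|f+g|^2$ is of order $r_0(1/\nu,a)^s$. In particular, for the references of \cite{LFH} with fixed amplitude and $\nu\asymp2^N$, no change of sampling set or algorithm can improve on $2^{-Ns}$ when $s>d/2$. For $s<d/2$ the corresponding limit is $2^{-2Ns^2/d}$.

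\subsection{Outline of the paper}
Section \ref{sec:prelim} collects elementary facts about Sobolev space. In Section \ref{sec:upper} we define admissible references, verify admissibility for plane and spherical waves, and estimate the error of Approach \ref{ap:main}. This gives the upper bounds. Section \ref{sec:lower} contains the lower bounds. The limit set by the camera is Theorem \ref{th:lower}, and the limit set by the wave number is Theorem \ref{th:wave}. Subsection \ref{sec:final} interprets the exponents and discusses the scope of the results.

\section{Preliminary}\label{sec:prelim}
\subsection{Notation}
We use the norm
\[
\|f\|_{H^s}^2=(2\pi)^{-d}\int_{\R^d}|\widehat f(\xi)|^2(1+|\xi|^2)^s\,d\xi,\qquad
\widehat f(\xi)=\int_{\R^d} f(x)e^{-\ii x\cdot\xi}dx,
\]
and write $\|\cdot\|$ for the norm of $L^2(\Omega)$. For a cube $Q$, its volume is $|Q|$, its concentric triple is $3Q$, and
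\[
\|f\|_Q=\Big(\frac1{|Q|}\int_Q|f|^2\Big)^{1/2}.
\]
Two cubes \emph{meet} if their interiors intersect. The partition of $\Omega$ into cubes of side $2^{-j}$ is $\cD_j$, and the numbers $2^{-j}$, $j\ge0$, are called dyadic.

Put $m=\lceil s\rceil-1$, and let $\pi_m$ be the space of complex polynomials of total degree at most $m$. We denote by $\Pi_j$ the orthogonal projection of $L^2(\Omega)$ onto the functions that belong to $\pi_m$ on each cube of $\cD_j$.

Fix $b\in C_c^\infty((0,1)^d)$ with $0\le b\le1$ and $\beta:=\int b>0$. Its translated and dilated copy on a cube $Q$ is $b_Q$.

Constants, including those in $\lesssim$ and $\asymp$, may depend on $d$ and $s$, and on the parameters $J,L,\gamma,x_0,C_0$ where these occur. They never depend on $n$, $a$, the levels, the wave number or the signal. Note that $A$ is continuous and nonincreasing, and that $A(r)\ge r^{s-d/2}$. Consequently,
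\begin{equation}\label{eq:cross}
\Phi_\theta(r)>r^s\ \text{ for }h\le r<r_\theta,\qquad
\Phi_\theta(r)\le r^s\ \text{ for }r_\theta\le r\le1\text{ if }r_\theta<1 .
\end{equation}

\subsection{Polynomial approximation}
The facts in this section are standard. We include their short proofs.

\begin{lem}\label{lem:approx}
Suppose that $s>0$, $f\in\cB^s$ and $r=2^{-j}\le1$. Then $\|f-\Pi_jf\|\lesssim r^s$, and $\|f\|_R\lesssim A(r)$ for every $R\in\cD_j$.
\end{lem}
\begin{proof}
Write $f=f_0+f_1$, where $\widehat{f_0}$ is the restriction of $\widehat f$ to $|\xi|\le1/r$. By Plancherel's theorem, $\|f_1\|_{L^2(\R^d)}\le r^s$ and $\|D^\mu f_0\|_{L^2(\R^d)}\le r^{s-m-1}$ for $|\mu|=m+1$. The Poincar\'e inequality of order $m+1$ on each cube gives $\|f_0-\Pi_jf_0\|\lesssim r^{s}$. This proves the first claim. By the Cauchy--Schwarz inequality,
\[
\|f_0\|_\infty^2\lesssim\int_{|\xi|\le1/r}(1+|\xi|^2)^{-s}d\xi\lesssim A(r)^2 .
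\]
Moreover, $\|f_1\|_R\le r^{s-d/2}\le A(r)$. This proves the second claim.
\end{proof}

\begin{lem}\label{lem:poly}
Suppose that $R$ is a cube, $G\subseteq R$ is measurable with $|G|\ge|R|/2$, and $q\in\pi_m$. Then $\sup_R|q|\lesssim\|q\|_R$ and $\int_R|q|^2\lesssim\int_G|q|^2$.
\end{lem}
\begin{proof}
By scaling we may take $R=\Omega$. The first claim is equivalence of norms on $\pi_m$. If the second fails, compactness of the unit sphere of $\pi_m$ gives $q\ne0$ and sets $G_i$ of measure at least $1/2$ with $\int_{G_i}|q|^2\to0$. Then $\{x\in\Omega:|q(x)|\le\varepsilon\}$ has measure at least $1/2$ for every $\varepsilon>0$. This is impossible, because the zero set of $q$ is null.
\end{proof}

\subsection{Test functions in Sobolev space}
\begin{lem}\label{lem:bumps}
Suppose that $s>0$ and that $Q_1,\ldots,Q_M$ are cubes with disjoint interiors and sides $\eta_k\le1$. Then for all $z_k\in\mathbb C$,
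\[
\Big\|\sum_kz_kb_{Q_k}\Big\|_{H^s}^2\lesssim\sum_k|z_k|^2\eta_k^{d-2s}.
\]
\end{lem}
\begin{proof}
With $s$ replaced by $0$ or $m+1$, the inequality follows from scaling and the disjointness of the supports. Consider the $L^2(\R^d)$-valued function
\[
\tau\longmapsto(1+|\xi|^2)^{\tau/2}\sum_kz_k\eta_k^{\tau-s}\,\widehat{b_{Q_k}}(\xi).
\]
It is bounded and analytic on the strip $0\le\Re\tau\le m+1$. By the two integer cases, its squared norm on both boundary lines is at most $C\sum_k|z_k|^2\eta_k^{d-2s}$. The three lines theorem at $\tau=s$ gives the claim.
\end{proof}

The next lemma shows that the height $A(r)$ is attained. For $s=d/2$ the construction is a dyadic version of Moser's logarithmic function \cite{Moser}.

\begin{lem}\label{lem:plateau}
For $s>0$ there is $c_1>0$ with the following property. For every cube $D$ of side $r\le1$ there is a real $u\in C_c^\infty(\R^d)$ such that $\|u\|_{H^s}\le1/3$ and $u=c_1A(r)$ on $3D$.
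\end{lem}
\begin{proof}
Assume that $D$ is centered at $0$, and fix a real $\psi\in C_c^\infty(\R^d)$ equal to $1$ on $[-3/2,3/2]^d$. It suffices to find a function of bounded norm that equals $A(r)$ on $3D$. For $s>d/2$ take $\psi$, and for $s<d/2$ take $A(r)\psi(\cdot/r)$.

For $s=d/2$, let $\psi_j=\psi(2^j\cdot)$ and $T=1+\lfloor\log_2(1/r)\rfloor\asymp A(r)^2$. For $0\le j\le l$ we have
\[
|\langle\psi_j,\psi_l\rangle_{H^{d/2}}|\lesssim\|\widehat{\psi_l}\|_\infty\int|\widehat{\psi_j}(\xi)|(1+|\xi|^2)^{d/2}d\xi\lesssim2^{-(l-j)d}.
\]
Hence $\|\sum_{j=0}^{T-1}\psi_j\|_{H^{d/2}}^2\lesssim T$, and $A(r)T^{-1}\sum_{j=0}^{T-1}\psi_j$ has the required properties.
\end{proof}

\section{A weighted scheme for single-shot phase retrieval and admissible reference waves}\label{sec:upper}
In this section $s>0$ is arbitrary. The cubes of $\cD_N$ are called \emph{blocks}, and $\ell=2^{-N}$ is their side. The uniform camera $\cP_{N,L}$ is obtained by dividing each block into $L^d$ equal pixels. Let $\cE$ be the operator that replaces a function by its mean on each pixel. On each block $Q$,
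\begin{equation}\label{eq:E}
\|\cE y\|_Q\le\|y\|_Q,\qquad \|\cE y\|_Q\le\frac{L^{d/2}}{|Q|}\int_Q|y| .
\end{equation}
The second inequality holds because the $\ell^2$ norm of the $L^d$ means is at most their $\ell^1$ norm.

\subsection{Admissible reference wave}
If $f$ agrees with $p\in\pi_m$ on a block, then $|f|^2$ is a real polynomial of degree at most $2m$ there. We require that the readings separate the cross term from all such polynomials.

\begin{defi}
A reference $g$ with $|g|\le a$ on $\Omega$ is \textbf{$\gamma$-admissible} on $\cP_{N,L}$ if
\begin{equation}\label{eq:adm}
a\|p\|_Q\le\gamma\big\|\cE\big(t+2\Re(p\bar g)\big)\big\|_Q
\end{equation}
for every block $Q$, every $p\in\pi_m$ and every real $t\in\pi_{2m}$.
\end{defi}

This is a version for polynomials and pixel means of the admissibility in \cite{LFH}, which concerns constants and three point values.

For such a $g$ we define a real-linear operator $\cT$ block by block. Given a real $y\in L^2(Q)$, project it orthogonally onto the real space of all functions $\cE(t+2\Re(p\bar g))$ on $Q$, and let $\cT y$ be the polynomial $p$ of this projection. By \eqref{eq:adm}, $p$ is unique, and
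\begin{equation}\label{eq:T}
\cT\cE\big(t+2\Re(p\bar g)\big)=p,\qquad \|\cT y\|_Q\le\frac\gamma a\|y\|_Q .
\end{equation}
Local least squares with the zero-order term as an additional unknown is the idea of \cite{LBU}.

\subsection{Admissible plane and spherical waves}
For a unit vector $\mathbf e$ and a fixed point $x_0\notin\Omega$, the plane and spherical waves of amplitude $a$ and wave number $\nu$ are
\begin{equation}\label{eq:waves}
g(x)=ae^{\ii\nu\,\mathbf e\cdot x},\qquad
g(x)=a\,\frac{\operatorname{dist}(x_0,\Omega)}{|x-x_0|}\,e^{\ii\nu|x-x_0|}.
\end{equation}
Both satisfy $|g|\le a$ on $\Omega$.

\begin{prop}\label{pr:adm}
There are $L$, $\gamma$ and $N_0$ such that the waves \eqref{eq:waves} are $\gamma$-admissible on $\cP_{N,L}$ whenever $N\ge N_0$, $2^N\le\nu\le2^{N+1}$ and $a>0$. These constants depend only on $d$, $s$ and, for the spherical wave, $x_0$.
\end{prop}
\begin{proof}
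We first work on the unit cube. For $1\le|\cK|\le2$, $p\in\pi_m$ and real $t\in\pi_{2m}$, let
\[
G(y)=t(y)+p(y)e^{-\ii\cK\cdot y}+\overline{p(y)}e^{\ii\cK\cdot y}.
\]
If $G=0$ on $\Omega$, then $G=0$ on $\R^d$ by analyticity. The Fourier transforms of the three terms are supported at the distinct points $0,-\cK,\cK$, so $t=p=0$. By compactness, $\|t\|+\|p\|\le C\|G\|$ uniformly in $\cK$. If $\Omega$ is divided into $L^d$ equal pixels, then
\[
\|G-\cE G\|\lesssim L^{-1}\sup_\Omega|\nabla G|\lesssim L^{-1}(\|t\|+\|p\|)\lesssim L^{-1}\|G\|,
\]
with constants independent of $L$. Fix $L$ so large that $\|G-\cE G\|\le\|G\|/2$. Then
\begin{equation}\label{eq:model}
\|p\|\le2C\|\cE G\| .
\end{equation}

Now let $Q=x_Q+\ell\,\Omega$ be a block. By Taylor's formula, uniformly for $y\in\Omega$,
\[
a^{-1}g(x_Q+\ell y)=\alpha e^{\ii\cK\cdot y}+O(\ell),
\]
where $\alpha=g(x_Q)/a$ satisfies $|\alpha|\gtrsim1$, and $|\cK|=\nu\ell\in[1,2]$. Applying \eqref{eq:model} to the rescaled polynomials $\bar\alpha p$ and $t/a$ gives
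\[
\|p\|_Q\lesssim a^{-1}\big\|\cE\big(t+2\Re(p\bar g)\big)\big\|_Q+\ell\,\|p\|_Q .
\]
For large $N$ the last term is absorbed by the left-hand side.
\end{proof}

\subsection{A two-step approach and its recovery error}
A \emph{mask} is a function $\epsilon$ that equals a sign $\epsilon_Q\in\{\pm1\}$ on each block $Q$. We record one shot with the reference $\epsilon g$. The first step below recovers the signal block by block. The second averages the result on a coarser scale, giving less weight to the bright blocks.

\begin{appr}\label{ap:main}
\textbf{Input}: a $\gamma$-admissible reference $g$ on $\cP_{N,L}$, a mask $\epsilon$, a scale $r=2^{-j}$ with $0\le j\le N$, and the readings $I_P(f,\epsilon g)$, $P\in\cP_{N,L}$.

\textbf{Step 1}: Compute $\tilde f=\epsilon\,\cT\cE\big(|f+\epsilon g|^2-|g|^2\big)$.

\textbf{Step 2}: Put $\lambda=A(r)+a$, and define
\[
w=\frac{\lambda}{\lambda+\|f+\epsilon g\|_Q}\quad\text{on each block }Q.
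\]
On each $R\in\cD_j$, let $\mathring f$ be the polynomial $q\in\pi_m$ that minimizes $\int_Rw|\tilde f-q|^2$.

\textbf{Output}: $\mathring f$.
\end{appr}

Both $\cE|f+\epsilon g|^2$ and $\|f+\epsilon g\|_Q$ are determined by the readings. We first describe the error of Step 1.

\begin{lem}\label{lem:step1}
Let $f\in L^2(\Omega)$ and $\rho_Q=\|f-\Pi_Nf\|_Q$. Then $\tilde f=f+v+\epsilon\zeta$, where
\[
v=\cT\cE\big(2\Re(f\bar g)\big)-f,\qquad \zeta=\cT\cE|f|^2
\]
do not depend on the mask. On each block $Q$,
\begin{equation}\label{eq:step1}
\|v\|_Q\lesssim\rho_Q,\qquad\|\zeta\|_Q\lesssim a^{-1}\|f\|_Q\,\rho_Q .
\end{equation}
\end{lem}
\begin{proof}
The decomposition follows from \eqref{eq:holo}. Let $p=\Pi_Nf$. By \eqref{eq:T},
\[
v=p-f+\cT\cE\big(2\Re((f-p)\bar g)\big),\qquad\zeta=\cT\cE\big(|f|^2-|p|^2\big).
\]
Hence $\|v\|_Q\le(1+2\gamma)\rho_Q$. Since $\|p\|_Q\le\|f\|_Q$, the mean of $\big||f|^2-|p|^2\big|$ on $Q$ is at most $2\|f\|_Q\rho_Q$. The bound on $\zeta$ now follows from \eqref{eq:E} and \eqref{eq:T}.
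\end{proof}

\begin{theo}\label{th:upper}
Suppose that $s>0$, $f\in\cB^s$, and $g$ is $\gamma$-admissible on $\cP_{N,L}$.

\emph{(i)} For every mask, the output of Approach \ref{ap:main} satisfies
\[
\|f-\mathring f\|\lesssim r^s+\frac{\ell^sA(r)}a .
\]

\emph{(ii)} If the signs $\epsilon_Q$ are independent and uniformly distributed, then
\[
\big(\mathbb E\|f-\mathring f\|^2\big)^{1/2}\lesssim r^s+\frac{\ell^sA(r)}a\Big(\frac\ell r\Big)^{d/2}.
\]

\emph{(iii)} From the two shots with references $g$ and $-g$ one obtains
\[
\big\|f-\tfrac12\cT\cE\big(|f+g|^2-|f-g|^2\big)\big\|\lesssim\ell^s .
\]
\end{theo}
\begin{proof}
By Lemma \ref{lem:approx}, $\sum_Q|Q|\rho_Q^2\lesssim\ell^{2s}$. Hence $\|v\|\lesssim\ell^s$, which is (iii).

Fix $R\in\cD_j$. By Lemma \ref{lem:approx}, the average of $\|f+\epsilon g\|_Q^2$ over the blocks $Q\subseteq R$ is $\|f+\epsilon g\|_R^2\lesssim\lambda^2$. Markov's inequality shows that $w\gtrsim1$ on at least half of $R$, for every mask. By Lemma \ref{lem:poly},
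\[
\int_R|q|^2\lesssim\int_Rw|q|^2,\qquad q\in\pi_m .
\]
Take $q=\mathring f-\Pi_jf$ on $R$. The normal equations of Step 2 give
\[
\int_Rw|q|^2=\int_Rw(\tilde f-\Pi_jf)\,\bar q=\int_R\Pi_j\big[w(\tilde f-\Pi_jf)\big]\,\bar q .
\]
Applying the Cauchy--Schwarz inequality and summing over $R$, we obtain
\begin{equation}\label{eq:normal}
\|\mathring f-\Pi_jf\|\lesssim\big\|\Pi_j\big[w(f-\Pi_jf+v+\epsilon\zeta)\big]\big\|\lesssim r^s+\|\Pi_j(\epsilon w\zeta)\|,
\end{equation}
where we used $0<w\le1$ and $\ell\le r$.

The weight $w$ depends on the mask. We compare it with $w_0=\lambda/(\lambda+\|f\|_Q)$, which does not. Since $\big|\|f+\epsilon g\|_Q-\|f\|_Q\big|\le a$, we have $|w-w_0|\le a/(\lambda+\|f\|_Q)$ on $Q$. Thus \eqref{eq:step1} gives
\[
\|(w-w_0)\zeta\|_Q\lesssim\rho_Q,\qquad\|w_0\zeta\|_Q\lesssim\lambda\rho_Q/a .
\]
Together with \eqref{eq:normal} and Lemma \ref{lem:approx}, this yields
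\begin{equation}\label{eq:reduced}
\|f-\mathring f\|\lesssim r^s+\|\Pi_j(\epsilon w_0\zeta)\|,\qquad
\|w_0\zeta\|\lesssim\frac{\lambda\ell^s}a=\ell^s+\frac{\ell^sA(r)}a .
\end{equation}
Since $\Pi_j$ is a contraction, (i) follows.

For (ii), let $y$ be supported in a block $Q\subseteq R$. By Lemma \ref{lem:poly},
\[
\Big|\int y\bar q\Big|\le\|y\|\,|Q|^{1/2}\sup_R|q|\lesssim(\ell/r)^{d/2}\|y\|\,\|q\|_{L^2(R)},\qquad q\in\pi_m .
\]
Thus $\|\Pi_jy\|\lesssim(\ell/r)^{d/2}\|y\|$. The function $w_0\zeta$ is not random, so independence of the signs gives
\[
\mathbb E\|\Pi_j(\epsilon w_0\zeta)\|^2=\sum_Q\|\Pi_j(w_0\zeta\mathbf 1_Q)\|^2\lesssim(\ell/r)^d\|w_0\zeta\|^2 .
\]
Now (ii) follows from \eqref{eq:reduced}.
\end{proof}

\begin{coro}\label{co:upper}
Suppose that $g$ is $\gamma$-admissible on $\cP_{N,L}$ and $h\le\ell\le2Lh$. Uniformly on $\cB^s$, one shot with reference $g$ allows the error $O(r_0(h,a)^s)$. One shot with the randomly masked reference $\epsilon g$ allows the root mean square error $O(r_1(h,a)^s)$.
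\end{coro}
\begin{proof}
Let $\theta=0$ or $\theta=1$, respectively. If $r_\theta=1$, output zero. Otherwise let $r$ be the smallest dyadic number with $r\ge\max\{\ell,r_\theta\}$. Then $r\le2Lr_\theta$. By Theorem \ref{th:upper} and \eqref{eq:cross}, the error is at most $C(r^s+\Phi_\theta(r))\le2Cr^s$.
\end{proof}

\section{Lower bounds for single-shot phase retrieval in Sobolev space}\label{sec:lower}
\subsection{A lower bound for any fixed number of shots}
We first locate a region that the camera does not observe too closely.

\begin{lem}\label{lem:cube}
Suppose that $\cP$ is an $n$-pixel camera, $h=n^{-1/d}$, and $r\in[h,1]$ is dyadic. There is a cube $D\subseteq\Omega$ of side $r$ such that the pixels $P_1,\ldots,P_M$ that meet $D$ number
\begin{equation}\label{eq:M}
M\le(5r/h)^d .
\end{equation}
Moreover, there are cubes $P_k'$ of sides $\eta_k\le r$ with $P_k\cap D\subseteq P'_k\subseteq P_k\cap3D$. If $0<s\le d/2$, they satisfy
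\begin{equation}\label{eq:eta}
\sum_{k=1}^M\eta_k^{d-2s}\lesssim r^dh^{-2s}.
\end{equation}
\end{lem}
\begin{proof}
Partition $\Omega$ into $r^{-d}$ cubes of side $r$. A pixel of side at most $r$ meets at most $2^d$ of them. So one of them, say $D$, meets at most $2^dnr^d=(2r/h)^d$ such pixels.

For each pixel $P_k$ that meets $D$, let $\eta_k$ be the minimum of $r$ and the side of $P_k$. The box $P_k\cap D$ has all sides at most $\eta_k$, so it can be enlarged inside $P_k$ to a cube $P_k'$ of side $\eta_k$. These cubes lie in $3D$ and have disjoint interiors. Hence $\sum_k\eta_k^d\le(3r)^d$. In particular, at most $3^d$ pixels of side greater than $r$ meet $D$, and \eqref{eq:M} follows.

For $s=d/2$, \eqref{eq:eta} follows at once from \eqref{eq:M}. For $s<d/2$, H\"older's inequality bounds the sum by $M^{2s/d}(3r)^{d-2s}\lesssim r^dh^{-2s}$.
\end{proof}

For randomized methods we use the standard reduction to an average error (see \cite{Novak}). We choose a probability distribution on $\cB^s$ that depends on the camera but not on the references. We then bound the average error from below for every fixed value of the random parameter. By Fubini's theorem, the same bound holds for the worst expected error.

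\begin{prop}\label{pr:base}
For all $s>0$, $J\ge1$, $n\ge1$ and $a>0$, we have $\edet_J(n,a)\ge\eran_J(n,a)\gtrsim h^s$, where $h=n^{-1/d}$.
\end{prop}
\begin{proof}
Apply Lemma \ref{lem:cube} with the dyadic $r\in[h,2h)$, so that $M\le10^d$. In each coordinate, the faces of $P_1,\ldots,P_M$ cut the side of $D$ into at most $2M+1$ intervals. Hence there is a cube $D_0\subseteq D$ of side $r/(2M+1)\asymp h$ such that every pixel either contains $D_0$ or does not meet it.

Rescale a fixed $2J$-dimensional space of real functions in $C_c^\infty((0,1)^d)$ to $D_0$, and call the result $V$. For some $\rho\asymp h^s$, the sphere $\{f\in V:\|f\|=\rho\}$ lies in $\cB^s$. Let $f$ be uniformly distributed on this sphere.

Fix the references. Since $\int|f|^2=\rho^2$, the readings depend on $f$ only through the $J$ real functionals $\int f\,\Re g_l$. Let $\Pi$ be the orthogonal projection of $V$ onto their common kernel, which has dimension at least $J$. Then $f^*=f-2\Pi f$ has the same law and the same readings as $f$. Since
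\[
\|f-\mathring f\|^2+\|f^*-\mathring f\|^2\ge2\|\Pi f\|^2,
\]
the average squared error is at least the average of $\|\Pi f\|^2$. This average is at least $\rho^2/2$.
\end{proof}

\subsection{The first main result: the limit set by the camera}
The following examples consist of a bright real plateau, an imaginary bump of unknown sign, and a small real bump in each nearby pixel. The small bumps are amplified by the plateau in $|f|^2$, and they hide the sign.

\begin{theo}\label{th:lower}
Suppose that $0<s\le d/2$, $n\ge1$, $a>0$ and $h=n^{-1/d}$. Then
\[
\edet_1(n,a)\gtrsim r_0(h,a)^s,\qquad\eran_1(n,a)\gtrsim r_1(h,a)^s .
\]
\end{theo}
\begin{proof}
Let $\theta=0$ in the deterministic case and $\theta=1$ in the randomized case. If $r_\theta\le2h$, the claim follows from Proposition \ref{pr:base}. Otherwise choose a dyadic $r$ with $r_\theta/2\le r<r_\theta$. Then $r>h$, and by \eqref{eq:cross},
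\begin{equation}\label{eq:below}
r^s<\Phi_\theta(r).
\end{equation}
Put $U=c_1A(r)$, with $c_1$ from Lemma \ref{lem:plateau}. If $a>U/4$, then \eqref{eq:below} gives $r^s<4h^s/c_1$, and Proposition \ref{pr:base} applies again. So we assume that $a\le U/4$.

\medskip\noindent\textbf{Step 1: the signals.}
Fix a camera. Take $D$, $P_k$ and $P_k'$ from Lemma \ref{lem:cube}, and $u$ from Lemma \ref{lem:plateau}. Write $b_k=b_{P_k'}$. For $z\in[-1,1]^M$, define
\begin{equation}\label{eq:signals}
f_{\pm,z}=u+\sigma\sum_{k=1}^Mz_kb_k\pm\ii Bb_D,\qquad
\sigma=c_2h^sr^{-d/2},\quad B=c_3r^{s-d/2}.
\end{equation}
By Lemma \ref{lem:bumps} and \eqref{eq:eta}, the second and third terms have $H^s$ norms at most $Cc_2$ and $Cc_3$. We fix $c_2>0$ and then $c_3>0$ so small that both norms are at most $1/3$, and
\begin{equation}\label{eq:consts}
c_2\le\frac{c_1}4,\qquad\frac{2c_3}{\beta c_1c_2}\le\frac{5^{-d/2}}8 .
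\end{equation}
Then $f_{\pm,z}\in\cB^s$ and $\sigma\le c_2r^{s-d/2}\le U/4$. The imaginary part of $f_{\pm,z}$ is $\pm Bb_D$, and
\begin{equation}\label{eq:gap}
B\|b_D\|=c_3\|b\|\,r^s\gtrsim r_\theta^s .
\end{equation}

\medskip\noindent\textbf{Step 2: the readings.}
Let $g$ be any measurable function with $|g|\le a$. The functions $b_k$ have disjoint supports, on which $u=U$. Therefore
\[
|f_{\pm,z}+g|^2=|u+g|^2+B^2b_D^2+\sum_k\big(2\sigma z_kb_k(U+\Re g)+\sigma^2z_k^2b_k^2\big)\pm2Bb_D\Im g .
\]
The reading of a pixel that does not meet $D$ depends neither on $z$ nor on the sign. For the other pixels,
\begin{equation}\label{eq:read}
I_{P_k}(f_{\pm,z},g)=\int_{P_k}\big(|u+g|^2+B^2b_D^2\big)+|P_k'|\,\big(F_k(z_k)\pm\delta_k\big),
\end{equation}
where
\[
F_k(t)=\frac1{|P_k'|}\int_{P_k'}\big(2\sigma tb_k(U+\Re g)+\sigma^2t^2b_k^2\big),\qquad
\delta_k=\frac{2B}{|P_k'|}\int_{P_k'}b_D\Im g .
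\]
Put $\Gamma=\beta\sigma U$. Since $a,\sigma\le U/4$ and $0\le b_k\le1$, we have
\begin{equation}\label{eq:F}
F_k(0)=0,\qquad F_k'\ge\Gamma,\qquad|F_k''|\le\Gamma/2\qquad\text{on }[-1,1].
\end{equation}
Moreover, \eqref{eq:below} and \eqref{eq:consts} give
\begin{equation}\label{eq:delta}
\frac{|\delta_k|}\Gamma\le\frac{2Ba}{\beta\sigma U}
=\frac{2c_3}{\beta c_1c_2}\,\frac{r^s}{\Phi_\theta(r)}\Big(\frac hr\Big)^{\theta d/2}
\le\frac{5^{-d/2}}8\Big(\frac hr\Big)^{\theta d/2}.
\end{equation}

\medskip\noindent\textbf{Step 3: a deterministic reference.}
By \eqref{eq:F} and \eqref{eq:delta}, the interval $F_k([-1,1])$ contains $\pm\delta_k$. Choose $z_k^\pm\in[-1,1]$ with $F_k(z_k^\pm)=\mp\delta_k$. By \eqref{eq:read}, the signals $f_{+,z^+}$ and $f_{-,z^-}$ have identical readings on every pixel. Their distance is at least $2B\|b_D\|$. Any output is therefore at distance at least $B\|b_D\|$ from one of them, and \eqref{eq:gap} proves the first claim.

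\medskip\noindent\textbf{Step 4: a random reference.}
Now the signals may not depend on $g$, and we use Le Cam's method (see \cite[Chapter 2]{Tsy}). Choose the sign in \eqref{eq:signals} uniformly. Independently of it, choose independent $z_1,\ldots,z_M$ with density $\varphi^2$ on $[-1,1]$, where $\varphi(t)=\cos(\pi t/2)$. Fix the random parameter of the method, and hence $g$.

Let $q_k$ be the density of $F_k(z_k)$. Then
\[
\sqrt{q_k}\,(F_k(t))=\varphi(t)F_k'(t)^{-1/2},\qquad -1\le t\le1,
\]
and $q_k=0$ outside $F_k([-1,1])$. Since $\varphi(\pm1)=0$, we have $\sqrt{q_k}\in H^1(\R)$. A change of variables and \eqref{eq:F} give
\[
\big\|(\sqrt{q_k})'\big\|_{L^2(\R)}
=\Big\|\frac1{F_k'}\Big(\varphi'-\frac{F_k''}{2F_k'}\varphi\Big)\Big\|_{L^2(-1,1)}
\le\frac1\Gamma\Big(\frac\pi2+\frac14\Big)\le\frac2\Gamma .
\]
It follows that
\[
H_k:=\big\|\sqrt{q_k}(\cdot-\delta_k)-\sqrt{q_k}(\cdot+\delta_k)\big\|_{L^2(\R)}\le4|\delta_k|/\Gamma .
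\]
By \eqref{eq:M} and \eqref{eq:delta} with $\theta=1$, we get $\sum_kH_k^2\le1/4$.

Let $p_\pm$ be the density of the vector $Y=(F_k(z_k)\pm\delta_k)_{k\le M}$ for the given sign. Both are product densities, so
\[
\int(\sqrt{p_+}-\sqrt{p_-})^2=2-2\prod_k\big(1-H_k^2/2\big)\le\sum_kH_k^2\le\frac14 .
\]
The Cauchy--Schwarz inequality gives $\int|p_+-p_-|\le1$, and hence $\int\min\{p_+,p_-\}\ge1/2$. (If $M=0$, the vector $Y$ is empty and the two laws coincide.)

By \eqref{eq:read}, the output is $\mathring f=\Psi(Y)$ for a map $\Psi$ that does not depend on the sign. Looking only at imaginary parts, we see that the average error is at least
\[
\frac12\int\Big(\|\Im\Psi(y)-Bb_D\|\,p_+(y)+\|\Im\Psi(y)+Bb_D\|\,p_-(y)\Big)dy
\ge B\|b_D\|\int\min\{p_+,p_-\}.
\]
By \eqref{eq:gap}, this is at least $c\,r_1^s$. We integrate over the random parameter and use that the root mean square dominates the mean. This proves the second claim.
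\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The lower bounds are Theorem \ref{th:lower} and Proposition \ref{pr:base}.

For the upper bounds, take $L$ and $N_0$ from Proposition \ref{pr:adm}, say for a plane wave. If $n<(L2^{N_0})^d$, then $h\gtrsim1$ and the zero output suffices. Otherwise let $N$ be the largest integer with $(L2^N)^d\le n$. Then $\cP_{N,L}$ is an $n$-pixel camera, and $Lh\le\ell<2Lh$. Use the wave with $\nu=2^N$. Corollary \ref{co:upper} gives the single-shot upper bounds for all $s>0$, and Theorem \ref{th:upper}(iii) gives the bound for $J\ge2$.

It remains to evaluate $r_\theta$ for $a=1$. For $s>d/2$ we have $r_\theta=h$. For $s<d/2$, solving $\Phi_\theta(r)=r^s$ gives $r_0=h^{2s/d}$ and $r_1=h^{1/2+s/d}$. For $s=d/2$, the number $r_\theta$ solves
\[
(r/h)^{(1+\theta)s}=\sqrt{\log(e/r)}.
\]
Then $h\le r_\theta\le\min\{1,h\log^{1/d}(e/h)\}$, so $\log(e/r_\theta)\asymp\log(e/h)$. Therefore $r_\theta^s\asymp h^s\log^{1/(2+2\theta)}(e/h)$.
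\end{proof}

\subsection{The second main result: the limit set by the wave number}
When the oscillation of the reference is limited, we can make two holograms agree at every point. The construction uses the elementary identity $|1+\ii t|=|1-\ii t|$ for real $t$.

\begin{theo}\label{th:wave}
Suppose that $s>0$, $a>0$ and $\nu\ge1$. Let $g$ be smooth on $\Omega$, and assume that on $\Omega$
\begin{equation}\label{eq:smooth}
|g|\ge a/C_0,\qquad|D^\mu g|\le C_0a\nu^{|\mu|}\quad\text{for }|\mu|\le m+1 .
\end{equation}
Then there are $f_+,f_-\in\cB^s$ such that $|f_++g|=|f_-+g|$ wherever $g$ is defined, and
\[
\|f_+-f_-\|\gtrsim r_0(1/\nu,a)^s .
\]
For the plane and spherical waves \eqref{eq:waves}, the optimal worst-case $L^2(\Omega)$ error on $\cB^s$, given the whole function $|f+g|^2$, is of order $r_0(1/\nu,a)^s$.
\end{theo}
\begin{proof}
Put $h=1/\nu$, and let $D\subseteq\Omega$ be a cube of side $r\in[h,1]$. By \eqref{eq:smooth} and the Leibniz rule, $\|b_Dg\|_{H^t}\lesssim ah^{-t}r^{d/2}$ for $t=0$ and $t=m+1$. H\"older's inequality on the Fourier side then gives
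\begin{equation}\label{eq:bg}
\|b_Dg\|_{H^s}\lesssim ah^{-s}r^{d/2}.
\end{equation}
For a real $u\in C_c^\infty(\R^d)$ and $\tau>0$, define
\[
f_\pm=u\pm\ii\tau b_D(u+g).
\]
Then $f_\pm+g=(u+g)(1\pm\ii\tau b_D)$, so the two holograms coincide. It remains to choose $D$, $u$ and $\tau$. Below, $\kappa>0$ is a small constant.

If $r_0=h$, take $D=\Omega$, $u=0$ and $\tau=\kappa h^s/a$. Then $f_\pm\in\cB^s$ by \eqref{eq:bg}, and $\|f_+-f_-\|=2\tau\|bg\|\gtrsim h^s$.

If $r_0>h$, take $r=r_0$. By \eqref{eq:cross} and continuity, $r^s\le\Phi_0(r)$. Take $u$ from Lemma \ref{lem:plateau}, and put $U=c_1A(r)$. By the parallelogram law we may assume, after replacing $u$ by $-u$ if necessary, that $\|b_D(u+g)\|\ge U\|b_D\|$. Let $\tau=\kappa r^{s-d/2}/U$. By Lemma \ref{lem:bumps} and \eqref{eq:bg},
\[
\|\tau b_D(u+g)\|_{H^s}\le C\tau\big(Ur^{d/2-s}+ah^{-s}r^{d/2}\big)
=C\kappa\Big(1+\frac{r^s}{c_1\Phi_0(r)}\Big)\le\frac23
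\]
for small $\kappa$. Thus $f_\pm\in\cB^s$, and $\|f_+-f_-\|\ge2\tau U\|b_D\|=2\kappa\|b\|r_0^s$.

The waves \eqref{eq:waves} satisfy \eqref{eq:smooth}, which gives the lower bound for their optimal error. For the upper bound let $N=\lfloor\log_2\nu\rfloor$, so that $h\le2^{-N}<2h$. If $N\ge N_0$, apply Proposition \ref{pr:adm} and Corollary \ref{co:upper}. Otherwise $h\gtrsim1$ and the zero output suffices.
\end{proof}

\subsection{A final remark: interpretation from the perspective of bright spots}\label{sec:final}
The quantities in \eqref{eq:Phi} can be read off from \eqref{eq:signals}. On a spot of side $r$, a signal in $\cB^s$ can have height $A(r)$ and carry a pixel-scale ripple of height $h^sr^{-d/2}$. The product of the two appears in $|f|^2$. It imitates the interference term of a perturbation of height $A(r)h^sr^{-d/2}/a$, whose $L^2$ norm is $\Phi_0(r)$. If the reference is random, the ripple cannot be aligned with it. Averaging over the $(r/h)^d$ pixels of the spot then reduces this norm to $\Phi_1(r)$. A second shot removes $|f|^2$ altogether.

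The loss thus comes from signals that are locally much brighter than the reference. Indeed, if $f\in\cB^s$ also satisfies $|f|\le\Lambda$ on $\Omega$, then Lemma \ref{lem:step1} gives $\|f-\tilde f\|\lesssim(1+\Lambda/a)\ell^s$ for every $s>0$. The threshold $d/2$ enters because $\cB^s$ is bounded in $L^\infty$ exactly when $s>d/2$.

The two lower bounds have complementary scopes. Theorem \ref{th:lower} allows every reference with $|g|\le a$, deterministic or random, but assumes a nonrandom camera with cubic pixels. Theorem \ref{th:wave} allows every detector, but assumes a deterministic reference that satisfies \eqref{eq:smooth}. We do not determine the optimal error for elongated or randomly placed pixels combined with an unrestricted reference.

\begin{thebibliography}{99}
\bibitem{BSLLC} D. A. Barmherzig, J. Sun, P.-N. Li, T. J. Lane, E. J. Cand\`es, Holographic phase retrieval and reference design, {\it Inverse Problems}, 35, 094001, 2019.

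\bibitem{BDMJ} D. Bouchet, J. Dong, D. Maestre, T. Juffmann, Fundamental bounds on the precision of classical phase microscopes, arXiv:2011.04799.

\bibitem{LU} E. N. Leith, J. Upatnieks, Wavefront reconstruction with continuous-tone objects, {\it Journal of the Optical Society of America}, 53, 1377--1381, 1963.

\bibitem{LFH} Y. Li, S. Fan, D. Han, Single-shot phase retrieval: a holography-driven problem in Sobolev space, arXiv:2303.02839, 2023.

\bibitem{LBU} M. Liebling, T. Blu, M. Unser, Complex-wave retrieval from a single off-axis hologram, {\it Journal of the Optical Society of America A}, 21(3), 367--377, 2004.

\bibitem{Moser} J. Moser, A sharp form of an inequality by N. Trudinger, {\it Indiana University Mathematics Journal}, 20, 1077--1092, 1971.

\bibitem{NI} T. Nomura, M. Imbe, Single-exposure phase-shifting digital holography using a random-phase reference wave, {\it Optics Letters}, 35, 2281--2283, 2010.

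\bibitem{Novak} E. Novak, Deterministic and Stochastic Error Bounds in Numerical Analysis, {\it Lecture Notes in Mathematics}, 1349, Springer, 1988.

\bibitem{NS1} R. G. Novikov, V. N. Sivkin, A two-point phase recovering from holographic data on a single plane, {\it Inverse Problems}, 42(4), 045009, 2026.

\bibitem{NS2} R. G. Novikov, V. N. Sivkin, A two-point phase recovering with spherical wave reference, arXiv:2608.20301, 2026.

\bibitem{SPDU} C. S. Seelamantula, N. Pavillon, C. Depeursinge, M. Unser, Exact complex-wave reconstruction in digital holography, {\it Journal of the Optical Society of America A}, 28, 983--992, 2011.

\bibitem{TIK} M. Takeda, H. Ina, S. Kobayashi, Fourier-transform method of fringe-pattern analysis for computer-based topography and interferometry, {\it Journal of the Optical Society of America}, 72, 156--160, 1982.

\bibitem{Tsy} A. B. Tsybakov, Introduction to Nonparametric Estimation, {\it Springer}, 2009.

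\bibitem{YZ} I. Yamaguchi, T. Zhang, Phase-shifting digital holography, {\it Optics Letters}, 22, 1268--1270, 1997.
\end{thebibliography}
\end{document}
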